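# Sensitivity to uncertainty in robust mean-variance portfolio optimization: how far the bounds on the efficiency loss can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

In long-only mean-variance optimization with $n$ assets and Euclidean uncertainty sets, the distance between the nominal and the robust efficient frontier lies between two known bounds whose ratio has order $\sqrt n$. We prove that it is NP-hard to decide whether this distance is within a factor $1+o(1)$ of the lower bound or within a factor $1-o(1)$ of the upper bound. We also determine the cost of improving the bounds. Suppose that the objectives are the variance and a fixed number $m-1$ of linear criteria, with data bounded by one, uncertainty level $\lambda$ and smallest covariance eigenvalue $h$. Then the distance can be approximated in time $(\lambda+h)^{-(m-1)/2}$ up to a polynomial factor, so hard instances need both $\lambda$ and $h$ to be small. Under the Strong Exponential Time Hypothesis this exponent is optimal.

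**Keywords** Multiobjective optimization · Robust optimization · Portfolio optimization · Computational complexity

## 1 Introduction

An investor who guards against errors in expected returns and covariances must accept a worse efficient frontier. The size of this efficiency loss matters when the level of protection is chosen. The minmax multiobjective version of the model of Markowitz (1952) is studied by Fliege and Werner (2014), and general comparisons of nominal and robust solution sets by Schöbel and Zhou-Kangas (2021).

Crespi et al. (2018) place the robust frontier between two translates of the nominal one, and deduce bounds for the distance $H$ between the frontiers. Rocca (2022) evaluates these bounds for $n$ assets without short sales. At uncertainty level $\lambda$, the lower bound has order $\lambda/\sqrt n$ and the upper bound has order $\lambda$. Neither uses the expected returns or the covariances. Since every point of either frontier solves a convex program, one would expect these data to yield much better estimates at little cost.

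We show that in the worst case they do not. Unless P = NP, no polynomial algorithm can always shorten the known interval for $H$ by a fraction $n^{-\alpha}$ of its length, for any fixed $\alpha\in(0,1)$. The two translation vectors are optimal in a similar sense. This holds with two objectives, a positive definite covariance matrix and the simplex as feasible set.

We then identify the exact cost of an improvement, allowing $m-1$ linear criteria besides the variance, with $m$ fixed. Let the data be bounded by one and let $h$ be the smallest covariance eigenvalue. We approximate $H$ in time $(\lambda+h)^{-(m-1)/2}$ times a polynomial, and we prove that a smaller exponent would refute the Strong Exponential Time Hypothesis (SETH). Our hard instances are therefore badly scaled, and necessarily so. For two objectives we also give an unconditional result. Along the frontier, the loss can alternate between values close to the two bounds exponentially often in $n$. The worst-case number of alternations is $\lambda^{-1/2}$ up to logarithmic factors.

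The closest earlier work concerns parametric programs. Solution paths of quadratic problems can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012), and square-root laws for approximate paths appear in Giesen et al. (2012). Disser and Skutella (2019) prove that it is NP-hard to decide whether a parametric linear program ever uses a given variable. Sugishita and Carvalho (2025) prove hardness of bilevel linear programming with one upper-level variable, by reading a truth assignment from the digits of that variable. We use the same encoding principle. Li et al. (2026) obtain APX-hardness for Lipschitz constants of multiparametric quadratic programs. None of these results concerns the efficiency loss, whose complexity, to our knowledge, has not been studied. Here the hardness gap covers asymptotically the whole range of the loss, and the running time bounds have matching exponents.

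Section 2 describes the model and the known bounds. In Sect. 3 we construct markets whose scalarizations have prescribed behavior. Section 4 contains the lower bounds and Sect. 5 the matching algorithm. Section 6 lists some open questions.

## 2 Robust mean-variance optimization: problem formulation

Fix $m\ge2$ and rational radii $r_1,\dots,r_m\in(0,1]$. Put $k=m-1$ and $r_*=\min_i r_i$. Implied constants and polynomials may depend on these fixed quantities. Norms are Euclidean, and $a^+=\max\{a,0\}$.

A *market* with $n\ge4$ assets consists of vectors $\mu_1,\dots,\mu_k\in\mathbb R^n$ and a positive semidefinite matrix $\Sigma$, all with rational entries in $[-1,1]$. The smallest eigenvalue of $\Sigma$ is $h\in[0,1]$. An *instance* is a market together with a rational level $\lambda\in(0,1]$, and its *size* is its binary encoding length. On
$$X=\Big\{x\in\mathbb R^n_+:\sum_jx_j=1\Big\}$$
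the nominal objective is
$$f^0(x)=\big(-\langle\mu_1,x\rangle,\dots,-\langle\mu_k,x\rangle,\;x^T\Sigma x\big).$$
Let $\mu_i$ vary in a ball of radius $\lambda r_i$, and let $\Sigma$ vary among the positive semidefinite matrices within Frobenius distance $\lambda r_m$. Taking the worst case in each component gives
$$\min_{x\in X}f^\lambda(x),\qquad f^\lambda=f^0+\lambda E,\qquad E(x)=\big(r_1\|x\|,\dots,r_k\|x\|,r_m\|x\|^2\big).\tag{RMP$^\lambda$}$$
The problem in Rocca (2022, Sect. 5) has $m=2$, $r_1=r$ and $r_2=r/c$. Our bounds on the entries and radii can always be met by a common rescaling.

Write $\mathcal F^\lambda$ for the set of weakly minimal values of (RMP$^\lambda$), and $A\le^lB$ if $B\subseteq A+\mathbb R^m_+$. For $d\in\mathbb R^m_+$ let
$$v_\lambda(d)=\min_{x\in X}\langle d,f^\lambda(x)\rangle,\qquad \ell(d)=v_\lambda(d)-v_0(d).$$
We call $\ell(d)$ the *efficiency loss* in direction $d$. With $D=\{d\in\mathbb R^m_+:\|d\|=1\}$, the distance between the frontiers used by Crespi et al. (2018) is $H=\max_{d\in D}\ell(d)$.

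**Proposition 2.1**

(i) *The relation $\mathcal F^0+a\le^l\mathcal F^\lambda$ holds if and only if $\langle d,a\rangle\le\ell(d)$ on $D$. The relation $\mathcal F^\lambda\le^l\mathcal F^0+b$ holds if and only if $\ell(d)\le\langle d,b\rangle$ on $D$.*

(ii) *If $0\le\nu\le\nu'$, and $x$ and $x'$ attain $v_\nu(d)$ and $v_{\nu'}(d)$, then*
$$(\nu'-\nu)\langle d,E(x')\rangle\le v_{\nu'}(d)-v_\nu(d)\le(\nu'-\nu)\langle d,E(x)\rangle.\tag{1}$$

*Proof* By compactness, $\mathcal F^\lambda+\mathbb R^m_+=f^\lambda(X)+\mathbb R^m_+$. This set is closed and convex, so (i) follows by separation. For (ii), insert each minimizer into the other problem. □

On $X$ we have $\underline E\le E(x)\le\overline E$, where
$$\underline E=(r_1/\sqrt n,\dots,r_k/\sqrt n,\;r_m/n),\qquad\overline E=(r_1,\dots,r_m).$$
This recovers the known bounds (Rocca, 2022, Corollaries 4.3 and 4.4 and formula (49)):
$$\mathcal F^0+\lambda\underline E\le^l\mathcal F^\lambda\le^l\mathcal F^0+\lambda\overline E,\tag{2}$$
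$$\lambda\|\underline E\|\le H\le\lambda\|\overline E\|.\tag{3}$$
(In formula (51) of that paper, $\sqrt{n+c^2}$ should read $\sqrt{c^2n+1}$.)

**Definition 2.1** Let $0<\varepsilon\le1/10$. A nonzero $d\in\mathbb R^m_+$ is *$\varepsilon$-low* if $\ell(d)\le(1+\varepsilon)\lambda\langle d,\underline E\rangle$, and *$\varepsilon$-high* if $\ell(d)\ge(1-\varepsilon)\lambda\langle d,\overline E\rangle$. A subset of $D$ is *$\varepsilon$-dense* if it has a point within distance $\varepsilon$ of every point of $D$.

Since $\underline E\le\overline E/2$,
$$\frac{\ell(d)}{\lambda\langle d,\overline E\rangle}\le0.55\ \text{ if $d$ is $\varepsilon$-low},\qquad\frac{\ell(d)}{\lambda\langle d,\overline E\rangle}\ge0.9\ \text{ if $d$ is $\varepsilon$-high}.\tag{4}$$

We study two decision problems. In each, the instance is promised to satisfy one of the two alternatives.

- UPPER($\varepsilon$): decide whether all directions are $\varepsilon$-low, or the $\varepsilon$-high directions are $\varepsilon$-dense in $D$.
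- LOWER($\varepsilon$): decide whether all directions are $\varepsilon$-high, or the $\varepsilon$-low directions are $\varepsilon$-dense in $D$.

Each problem asks whether one bound in (2) can be moved almost all the way to the other, or can hardly be moved at all.

## 3 Robust mean-variance optimization: scalarization and a family of markets

We first build a convex quadratic program whose solution is an orbit of the tent map. Tent map iterates with weights $4^{-j}$ are familiar from the approximation of the square function by Yarotsky (2017). Quadratic programs that are convex up to one square were used for hardness by Pardalos and Vavasis (1991).

Let $K\ge1$. For $y=(t,p_1,q_1,\dots,p_K,q_K)$ put $s_0=t$, $s_j=p_j+q_j$ and $u_j=p_j-q_j$. Set
$$\gamma=\frac1{K+1},\qquad A=2K+4,\qquad B_j=1-j\gamma,\qquad\omega=\frac{\gamma}{6}\,4^{-K},$$
$$Q(y)=t^2+\sum_{j=1}^K4^{-j}\big[A(u_j-2s_{j-1}+1)^2+4B_jp_jq_j\big].$$
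For $\beta\in[0,1]$ define $y(\beta)\in[0,1]^{2K+1}$ recursively by
$$t=\beta,\qquad p_j=(2s_{j-1}-1)^+,\qquad q_j=(1-2s_{j-1})^+.\tag{5}$$

**Lemma 3.1** *We have $Q(y)-2t\ge-A^2$ on $\mathbb R^{2K+1}$. For every $b\le1$ and $y\ge0$,*
$$Q(y)-2bt+(b^+)^2\ge\omega\|y-y(b^+)\|^2,\tag{6}$$
*and the left side vanishes at $y(b^+)$.*

*Proof* Put $S_j=2^{-j}s_j$, $U_j=2^{-j}u_j$ and $W_j=U_j-S_{j-1}$. Then
$$Q=S_0^2+\sum_{j=1}^K\big[A(W_j+2^{-j})^2+B_j(S_j^2-U_j^2)\big].$$
Its homogeneous quadratic part is
$$Q_2=\gamma S_K^2+\sum_{j=1}^K\big[\gamma S_{j-1}^2-2B_jS_{j-1}W_j+(A-B_j)W_j^2\big].$$
Using $2|SW|\le\frac\gamma2S^2+\frac2\gamma W^2$ and $A-1-2/\gamma=1$, we get
$$Q_2\ge\frac\gamma2\sum_{j=0}^KS_j^2+\sum_{j=1}^KW_j^2\ge\frac\gamma6\Big(\sum_{j=0}^KS_j^2+\sum_{j=1}^KU_j^2\Big)\ge\omega\|y\|^2.\tag{7}$$
The middle step uses $U_j^2\le2S_{j-1}^2+2W_j^2$. The first inequality in (7) gives
$$Q-2t\ge\frac\gamma2t^2-2t+\sum_j\big(W_j^2+2A2^{-j}W_j\big)\ge-\frac2\gamma-\frac{A^2}3\ge-A^2.$$

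On the orthant, $t^2-2bt+(b^+)^2$ and all the brackets in the definition of $Q$ are nonnegative. They all vanish at $y(b^+)$. Hence this point minimizes the left side of (6) on the orthant, and the linear term of the Taylor expansion there is nonnegative for $y\ge0$. The quadratic term is $Q_2(y-y(b^+))$, so (6) follows from (7). □

Take $k$ copies of the variables, $\mathbf y=(y^1,\dots,y^k)$, with first coordinates $t^1,\dots,t^k$. For $\beta\in[0,1]^k$ let $\mathbf y(\beta)=(y(\beta_1),\dots,y(\beta_k))$. A *clause* $C$ is a set of coordinates of $\mathbf y$, and $\mathbf y_C$ denotes their sum.

Suppose that $M\ge1$ clauses and an integer $\Gamma\ge1$ are given. We call $\beta$ *rejected* if $\mathbf y_C(\beta)=0$ for some clause, and *accepted* if $\mathbf y_C(\beta)\ge1/\Gamma$ for all clauses.

Given a rational $\varepsilon\in(0,1/10]$, put $\kappa=\varepsilon/2$. For $d\in\mathbb R^m_+$ with $d_m>0$ let $\beta(d)_i=(1-\kappa d_i/d_m)^+$. Conversely, let $d(\beta)\in D$ be proportional to
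$$\big((1-\beta_1)/\kappa,\dots,(1-\beta_k)/\kappa,\;1\big).$$
Then $\beta(d(\beta))=\beta$.

**Theorem 3.1** *Let $n_0=k(2K+1)+M$ and $n\ge4(n_0+1)/\varepsilon$. In time polynomial in $n$ and the encoding lengths of $\Gamma$ and $\varepsilon$, one can construct two markets, I and II, with $n$ assets. Each comes with a rational number $\lambda_0$ such that*
$$h\ge\lambda_0\ge4^{-K}/\operatorname{poly}(n,\Gamma),\tag{8}$$
*and the following hold for $0<\lambda\le\lambda_0$.*

(i) *If $d_m>0$ and $\beta(d)$ is rejected, then $d$ is $\varepsilon$-low in market I and $\varepsilon$-high in market II.*

(ii) *If $\beta$ is accepted, then $d(\beta)$ is $\varepsilon$-high in market I and $\varepsilon$-low in market II.*

*Proof* *Construction.* Set
$$R=\lceil2n_0^2\Gamma^2+m/\kappa\rceil,\qquad\delta=\frac{\varepsilon}{2n},\qquad\tau=\frac\delta{5R},\qquad\eta=\omega\tau^3,\qquad\zeta=\omega\tau^4,\qquad\sigma=\omega\tau^5.$$
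There are $n_0$ *auxiliary* assets. We write their weights as $\tau\mathbf y$ and $\tau w_C$, with one $w_C$ per clause, and their total weight as $g$. There are also one *special* asset and $n_1=n-n_0-1$ *ordinary* assets. In market I, $z$ denotes the weight of the special asset. In market II, it denotes the total weight of the ordinary assets. Define on $\mathbb R^n$
$$G=\sum_C(z+w_C-\Gamma\mathbf y_C)^2,\qquad F_i=2\kappa t^i+\zeta(z+g)\quad(i\le k),$$
$$F_m=1+\sum_{i=1}^k\big(Q(y^i)-2t^i+A^2\big)+\omega G-\eta z+\zeta(z+g),\qquad V=F_m+2\sigma\|x\|^2.$$

The linear form $-\eta z+\zeta(z+g)$ has coefficients in $[-\eta,\eta]$. Its sum with $\sigma\|x\|^2$ is therefore at least $-n\eta^2/(4\sigma)\ge-1$. By Lemma 3.1, $V(x)\ge\sigma\|x\|^2$ on $\mathbb R^n$.

Multiply the linear terms of $V$ by $\sum_jx_j$ and the constant term by $(\sum_jx_j)^2$. This gives a symmetric matrix $\widetilde\Sigma$ with $x^T\widetilde\Sigma x=V(x)$ whenever $\sum_jx_j=1$. By homogeneity and continuity, $x^T\widetilde\Sigma x\ge\sigma\|x\|^2$ everywhere.

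Let $Z$ be the maximum of $1$ and the absolute values of the entries of $\widetilde\Sigma$ and the coefficients of $F_1,\dots,F_k$. Define
$$-\langle\mu_i,x\rangle=F_i(x)/Z,\qquad\Sigma=\widetilde\Sigma/Z,\qquad\lambda_0=\sigma/Z.$$
Since $1/\varepsilon\le n$, both $1/\tau$ and $Z$ are bounded by polynomials in $n$ and $\Gamma$. This proves (8).

*Location of the minimizers.* Normalize $\sum_id_i=1$, with $d_m>0$, and write $\beta=\beta(d)$. Up to an additive constant, $\langle d,F\rangle$ equals
$$\Phi=d_m\big[P(\mathbf y)+\omega G-\eta z\big]+\zeta(z+g).$$
Here $P$ is the sum over $i$ of the left sides of (6), with $y=y^i$ and $b=1-\kappa d_i/d_m$. Thus $P(\mathbf y(\beta))=0$, and $P(\mathbf y)\ge\omega\|\mathbf y-\mathbf y(\beta)\|^2$ for $\mathbf y\ge0$.

For $0\le\nu\le\lambda_0$ we have $0\le Z\langle d,f^\nu\rangle-\langle d,F\rangle\le3\sigma$ on $X$. So any $x$ attaining $v_\nu(d)$ satisfies
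$$\Phi(x)\le\min_X\Phi+3\sigma.\tag{9}$$
We compare $x$ with portfolios having $\mathbf y=\mathbf y(\beta)$ and $0\le w_C\le\Gamma\mathbf y_C(\beta)$. For these, $g\le\tau R$. Any remaining capital is placed in the assets not counted by $z$ or $g$.

Suppose that $\beta$ is rejected. The choice $z=0$, $w_C=\Gamma\mathbf y_C(\beta)$ shows that $\min_X\Phi\le\zeta\tau R$. For a clause with $\mathbf y_C(\beta)=0$, every portfolio satisfies
$$0\le z\le(z+w_C-\Gamma\mathbf y_C)+\Gamma\big(\mathbf y_C-\mathbf y_C(\beta)\big).$$
The Cauchy–Schwarz inequality gives $z^2\le R\,(G+\|\mathbf y-\mathbf y(\beta)\|^2)$. Hence the bracket in $\Phi$ is at least $\omega z^2/R-\eta z\ge-\eta^2R/(4\omega)$. By (9), the minimizer $x$ has
$$z+g\le\tau R+\tau^2R/4+3\tau\le\delta.\tag{10}$$

Suppose that $\beta$ is accepted and $d$ is proportional to $d(\beta)$. Then $d_i\le d_m/\kappa$ for all $i$, so $d_m\ge\kappa/m\ge1/R$. The choice $z=1-\tau R$, $w_C=\Gamma\mathbf y_C(\beta)-z$ is feasible and gives $\min_X\Phi\le-d_m\eta(1-\tau R)+\zeta$. Since $\Phi\ge-d_m\eta z$ on $X$, the minimizer $x$ has
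$$z\ge1-\tau R-R(\tau+3\tau^2)\ge1-\delta.\tag{11}$$

*The efficiency loss.* By (10) and (11), in the two cases claimed to be high, the special asset has weight at least $1-\delta$ in the minimizer $x^\lambda$ at level $\lambda$. Then $\|x^\lambda\|\ge\|x^\lambda\|^2\ge1-\varepsilon$, and the left inequality in (1) shows that $d$ is $\varepsilon$-high.

In the other two cases, the ordinary assets have total weight at least $1-\delta$ in the nominal minimizer $x^0$. This minimizer is unique because $d_mh>0$. By symmetry, it gives them equal weights. Since $n_1\ge(1-\varepsilon/4)n$,
$$\|x^0\|^2\le\frac1{n_1}+\delta^2\le\frac{1+\varepsilon}n.$$
The right inequality in (1) shows that $d$ is $\varepsilon$-low. □

## 4 Robust mean-variance optimization: limits of sensitivity estimates

### 4.1 Oscillation of the efficiency loss

Let $m=2$. An instance has *$S$ alternations* if there are $S+1$ directions, ordered along the arc $D$, that are alternately $\varepsilon$-low and $\varepsilon$-high.

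**Theorem 4.1** *Let $m=2$ and fix a rational $\varepsilon\in(0,1/10]$.*

(i) *Every instance has at most $6(\lambda r_*)^{-1/2}$ alternations.*

(ii) *For every $K\ge1$ there is a market with $\lceil(8K+12)/\varepsilon\rceil$ assets that has $2^{K-1}$ alternations at every level $0<\lambda\le4^{-K}/\operatorname{poly}(K)$. Consequently, for all sufficiently small $\lambda$, the bound in (i) is attained up to a power of $\log(1/\lambda)$.*

*Proof* (i) We may assume $S\ge2$. For $a\in[0,1]$ put $d=(1-a,a)$ and $\varphi(a)=\ell(d)-\frac34\lambda\langle d,\overline E\rangle$. Let $a_0<\dots<a_S$ give the alternating directions. By (4), the secant slopes of $\varphi$ on the intervals $[a_{j-1},a_j]$ alternate in sign and have absolute value at least $\lambda r_*/(3(a_j-a_{j-1}))$. The total variation of this sequence of slopes is therefore at least
$$\frac{\lambda r_*}3\sum_{j=1}^S\frac1{a_j-a_{j-1}}\ge\frac{\lambda r_*S^2}3.$$
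On the other hand, $v_0$ and $v_\lambda$ are concave in $a$ with slopes in $[-3,3]$, so this variation is at most $12$.

(ii) Apply Theorem 3.1 with $\Gamma=1$ and the single clause $\{p_K\}$. By (5), $s_j=|2s_{j-1}-1|$. By induction, $s_{K-1}$ maps each dyadic interval of length $2^{1-K}$ affinely onto $[0,1]$. Hence $p_K$ is alternately $0$ and $1$ at the points $\beta=j2^{1-K}$, $0\le j\le2^{K-1}$. These points are alternately rejected and accepted. For the last claim, take the largest $K$ for which the given $\lambda$ is admissible. □

### 4.2 Hardness of improving the bounds

SETH states that for every $\vartheta>0$ there is a clause width for which satisfiability with $N$ variables cannot be decided in time $O(2^{(1-\vartheta)N})$ (Impagliazzo & Paturi, 2001).

**Theorem 4.2** *For each of the problems UPPER and LOWER, restricted to positive definite $\Sigma$, the following hold.*

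(i) *The problem is NP-hard for every fixed $\varepsilon\in(0,1/10]$. It is also NP-hard for $\varepsilon=n^{-\alpha}$ and large $n$, for every fixed $\alpha\in(0,1)$.*

(ii) *Assume SETH, and fix $\varepsilon\in(0,1/10]$ and $0<\vartheta<(m-1)/2$. Then the problem cannot be solved in time*
$$\operatorname{poly}(\mathrm{size})\cdot\min\{\lambda,h\}^{-(m-1)/2+\vartheta}.$$
*In particular, the same holds with $\lambda+h$ in place of $\min\{\lambda,h\}$.*

*Proof* By decreasing $\varepsilon$ we may assume that it is rational. Take a formula in conjunctive normal form with $N\ge2$ variables and $M$ clauses. Put
$$L=\lceil\log_2N\rceil,\qquad\Gamma=2^{L+1},\qquad J=\lceil\log_2(k/\kappa^2)\rceil,\qquad K=J+(L+2)\Big\lceil\frac N{kL}\Big\rceil.$$
In each of the $k$ copies, divide the positions $J+1,\dots,K$ into blocks of length $L+2$. Assign distinct positions to the Boolean variables, using only the first $L$ positions of each block. A positive literal is represented by the coordinate $p$ at its position, and a negative literal by the coordinate $q$. The clauses of the formula thus become clauses in the sense of Sect. 3. Apply Theorem 3.1 with $n=\lceil4(n_0+1)/\varepsilon\rceil$ and $\lambda=\lambda_0$.

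*Unsatisfiable formulas.* Given $\beta$, declare a variable true when its coordinate $p$ in $\mathbf y(\beta)$ is positive. Since $pq=0$ at every position, each false literal has coordinate zero. Some clause is false, so $\beta$ is rejected. Hence all directions with $d_m>0$ are $\varepsilon$-low in market I and $\varepsilon$-high in market II. By continuity of $\ell$, this extends to $d_m=0$.

*Satisfiable formulas.* Fix a satisfying assignment and any $\beta^*\in[0,1]^k$. We find an accepted point close to $\beta^*$. In copy $i$ choose signs $\chi_1,\dots,\chi_K\in\{-1,1\}$ as follows.

- For $j\le J$, take the sign of $u_j$ in $y(\beta_i^*)$, with either choice if it is zero.
- At the position of a variable, take $1$ if it is true and $-1$ if it is false.
- At all other positions take $-1$.

Define backwards $s_K=1/2$ and $s_{j-1}=(1+\chi_js_j)/2$, and put $\beta_i=s_0$. By (5), the vector $y(\beta_i)$ has $u_j=\chi_js_j$. The orbit of $\beta_i^*$ satisfies the same backward recursion for $j\le J$. Therefore $|\beta_i-\beta_i^*|\le2^{-J}$.

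Let $\bar s_j=\min\{s_j,1-s_j\}$. Then
$$\bar s_{j-1}=(1-s_j)/2\ge\bar s_j/2.$$
If $j$ is the last position of a block, then $\chi_j=-1$, so $s_{j-1}\le1/2$ and $\bar s_{j-2}\ge1/4$. It follows that $s_{j'}\ge2^{-L-1}=1/\Gamma$ at each of the first $L$ positions $j'$ of the block. Every true literal thus has coordinate at least $1/\Gamma$, and $\beta$ is accepted.

Now let $d^*\in D$ and choose $\beta_i^*=1-\kappa d_i^*/(d_m^*+\kappa)\in[0,1]$. Then $d(\beta^*)$ is the normalization of $d^*+(0,\dots,0,\kappa)$. Normalization is $1$-Lipschitz on vectors of norm at least one. Hence the accepted point $\beta$ found above satisfies
$$\|d(\beta)-d^*\|\le\sqrt k\,2^{-J}/\kappa+\kappa\le\varepsilon.$$
So the $\varepsilon$-high directions of market I, and the $\varepsilon$-low directions of market II, are $\varepsilon$-dense.

*Complexity.* The reduction takes time polynomial in $N+M$, which proves (i) for fixed $\varepsilon$. It remains polynomial for $\varepsilon=(N+M)^{-c}$ with a fixed positive integer $c$. For large formulas we then have $n\le(N+M)^{c+2}$, so $\varepsilon\le n^{-c/(c+2)}$. Choosing $c/(c+2)\ge\alpha$ completes (i).

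For fixed $\varepsilon$ we have $kK=N+o(N)$ and $\Gamma\le4N$. By (8), an algorithm as in (ii) would decide satisfiability in time
$$\operatorname{poly}(N+M)\,2^{(k-2\vartheta)K}=\operatorname{poly}(N+M)\,2^{(1-2\vartheta/k)N+o(N)},$$
for every clause width. This contradicts SETH. □

We now state the consequences for the bounds (3) and (2).

**Corollary 4.1** *Fix $\alpha\in(0,1)$. It is NP-hard to distinguish*
$$H\le(1+n^{-\alpha})\lambda\|\underline E\|\qquad\text{from}\qquad H\ge(1-n^{-\alpha})\lambda\|\overline E\|.$$
*Unless P = NP, no polynomial algorithm returns, for all instances with large $n$, an interval that contains $H$ and has length at most $(1-n^{-\alpha})\lambda(\|\overline E\|-\|\underline E\|)$.*

*Proof* Use UPPER($\varepsilon$) with $\varepsilon=n^{-\alpha'}$ and $\alpha<\alpha'<1$. In the first alternative, $H\le(1+\varepsilon)\lambda\|\underline E\|$. In the second, there is an $\varepsilon$-high direction within $\varepsilon$ of $\overline E/\|\overline E\|$, so $H\ge(1-2\varepsilon)\lambda\|\overline E\|$. These thresholds differ by at least $(1-6\varepsilon)\lambda(\|\overline E\|-\|\underline E\|)$. For large $n$ we have $6\varepsilon<n^{-\alpha}$, so an interval of the stated length cannot meet both ranges. □

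**Corollary 4.2** *Assume P $\ne$ NP and fix $\vartheta\in(0,1)$. Suppose that a polynomial algorithm returns, for every instance, vectors $a\ge\lambda\underline E$ and $b\le\lambda\overline E$ with $\mathcal F^0+a\le^l\mathcal F^\lambda\le^l\mathcal F^0+b$. Then each of the following occurs on infinitely many instances.*

(i) *It returns $b\ge(1-\vartheta)\lambda\overline E$, although $\mathcal F^\lambda\le^l\mathcal F^0+(1+\vartheta)\lambda\underline E$.*

(ii) *It returns $a\le(1+\vartheta)\lambda\underline E$, although $\mathcal F^0+(1-\vartheta)\lambda\overline E\le^l\mathcal F^\lambda$.*

*Proof* Take $\varepsilon=n^{-3/4}$ with $n$ large. If the $\varepsilon$-high directions are $\varepsilon$-dense, then for each $i$ one of them has $d_i\ge1/2$. By Proposition 2.1,
$$\tfrac12(\lambda r_i-b_i)\le\langle d,\lambda\overline E-b\rangle\le\varepsilon\lambda\sqrt m.$$
Thus $b\ge(1-\vartheta)\lambda\overline E$. If this inequality failed on all but finitely many instances in which every direction is $\varepsilon$-low, testing it would solve UPPER($\varepsilon$) for large $n$. This proves (i).

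If the $\varepsilon$-low directions are $\varepsilon$-dense, we get in the same way
$$\tfrac12(a_i-\lambda\underline E_i)\le\varepsilon\lambda\sqrt{m/n}=o(\lambda/n).$$
Since $\underline E_i\ge r_*/n$, claim (ii) follows from the hardness of LOWER($\varepsilon$). □

**Remark 4.1** Multiplying the market data and the products $\lambda r_i$ by the same number multiplies $\ell$ by that number. If the entries are not required to lie in $[-1,1]$, the NP-hardness statements therefore hold for every fixed rational choice of $r,c>0$ and $\lambda\in(0,1]$ in the model of Rocca (2022).

## 5 Computation of the efficiency loss

We show that the exponent in Theorem 4.2(ii) is attained. The method adapts the nearest-point nets of Dudley (1974), in the proximal form given by the parametrization of Minty (1962). The extra difficulty is that the curvature supplied by $h$ disappears as the weight of the variance tends to zero. We deal with this by subdividing the set of weights and rescaling each part.

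We use the following consequence of the ellipsoid method (Grötschel et al., 1988, Sect. 4.3). Let a convex Lipschitz function on a rational polytope be computable at rational points to within $2^{-p}$, in time polynomial in $p$ and the encoding lengths. Then it can be minimized to within $2^{-p}$ in time polynomial in $p$, the encoding lengths and the logarithm of the Lipschitz constant.

Let $\Delta=\{d\in\mathbb R^m_+:\sum_id_i=1\}$.

**Theorem 5.1** *Given an instance and an accuracy $\varepsilon=1/\Lambda$, where $\Lambda$ is a positive integer, one can compute in time*
$$\operatorname{poly}(\mathrm{size},1/\varepsilon)\cdot(\lambda+h)^{-(m-1)/2}\tag{12}$$
*a finite set $\mathcal N\subset\Delta$, and the values of $\ell$ on $\mathcal N$ to within $\varepsilon\lambda$, with the following property. For every $d\in\Delta$ there is $d'\in\mathcal N$ with $\|d-d'\|\le\varepsilon$ and $|\ell(d)-\ell(d')|\le\varepsilon\lambda$.*

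*Proof* It is enough to obtain errors $O(\varepsilon)$ and $O(\varepsilon\lambda)$.

*Intermediate levels.* Put $\nu_l=l\lambda/\Lambda$ for $1\le l\le\Lambda$. For $x\in X$ and $\sum_jw_j=0$ we have $\langle w,x\rangle^2\le\|w\|^2(\|x\|^2-1/n)$. Hence the second derivative of $\|x\|$ in direction $w$ is
$$\frac{\|w\|^2-\langle w,x\rangle^2/\|x\|^2}{\|x\|}\ge\frac{\|w\|^2}n.$$
For $d\in\Delta$, the Hessian of $\langle d,f^{\nu_l}\rangle$ along $X$ is therefore at least $2d_mh+\lambda r_*/(n\Lambda)$.

By bisection with tests of positive semidefiniteness, compute a rational $\theta$ with
$$\frac{(\lambda+h)r_*}{6n\Lambda}\le\theta\le\frac{(\lambda+h)r_*}{3n\Lambda}.$$
Since $(\lambda+h)(d_m+\lambda)\le hd_m+3\lambda$, the Hessian is at least $\theta(d_m+\lambda)$. So the minimizer $x^l(d)$ at level $\nu_l$ is unique. Adding the quadratic growth inequalities for $d$ and $d'$ gives
$$\big\langle d-d',f^{\nu_l}(x^l(d'))-f^{\nu_l}(x^l(d))\big\rangle\ge\frac\theta2(d_m+d'_m+2\lambda)\|x^l(d)-x^l(d')\|^2.\tag{13}$$

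Sum (1) over consecutive levels, starting from level $0$, and use $0\le\langle d,E\rangle\le1$. This yields
$$0\le\frac{\ell(d)}\lambda-\frac1\Lambda\sum_{l=1}^\Lambda\big\langle d,E(x^l(d))\big\rangle\le\frac1\Lambda.\tag{14}$$
As $E$ is $O(1)$-Lipschitz on $X$, it suffices to approximate $d$ and all the points $x^l(d)$ to within $O(\varepsilon)$.

*Subdivision of the weights.* Let $c_j(d)=-\sum_{i\le k}d_i(\mu_i)_j$. Cut $\Delta$ by the hyperplanes
$$d_i=l/\Lambda,\qquad d_m+\lambda=\rho,\qquad c_j(d)=c_{j'}(d),\qquad c_j(d)-c_{j'}(d)=5\rho,$$
where $\rho$ runs over the powers of two in $[\lambda,2]$. Equations that hold everywhere or nowhere on $\Delta$ are omitted. Since $k$ is fixed, there are polynomially many closed $k$-dimensional cells. They cover $\Delta$ and can be listed in polynomial time by inserting the hyperplanes one at a time.

Each cell $\Pi$ has diameter at most $\varepsilon\sqrt m$. It has a scale $\rho$, an asset $j^*$ and a set of assets $I\ni j^*$ such that, throughout $\Pi$,
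$$\rho/2\le d_m+\lambda\le\rho,\qquad0\le c_j-c_{j^*}\le5\rho\ \ (j\in I),\qquad c_j-c_{j^*}\ge5\rho\ \ (j\notin I).$$
The partial derivatives of $d_mx^T\Sigma x+\nu_l\langle d,E(x)\rangle$ have absolute value at most $2\rho$ on $X$. Moving weight from an asset outside $I$ to $j^*$ thus strictly decreases the objective. Hence $x^l(d)$ is supported in $I$ for $d\in\Pi$.

*Rescaling a cell.* Define a linear map $T$ on $\mathbb R^m$ by
$$Td=\rho^{-1}\big((c_j(d)-c_{j^*}(d))_{j\in I},\;d_m,\;\lambda d\big).$$
It satisfies $\|Td\|\ge\lambda\|d\|/2$ on $\mathbb R^m$, and $\|Td\|=O(\sqrt n)$ on $\Pi$. For $x\in X$ supported in $I$ and any $d\in\mathbb R^m$,
$$\langle d,f^{\nu_l}(x)\rangle=c_{j^*}(d)+\rho\,\langle Td,g_l(x)\rangle,\qquad g_l(x)=\big(x_I,\;x^T\Sigma x,\;(l/\Lambda)E(x)\big).$$
For $d\in\Pi$ put
$$\xi(d)=\sum_lg_l(x^l(d)),\qquad\Psi(d)=\rho^{-1}\sum_l\big(v_{\nu_l}(d)-c_{j^*}(d)\big).$$
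Then $\|\xi(d)\|=O(\Lambda)$ and $\Psi$ is concave. Since the minimizers are unique, Danskin's theorem shows that the derivative of $\Psi$ at $d'$ in direction $d-d'$ is $\langle\xi(d'),T(d-d')\rangle$. Summing (13) over $l$ and dividing by $\rho$ gives, for $d,d'\in\Pi$,
$$\big\langle\xi(d')-\xi(d),T(d-d')\big\rangle\ge\frac\theta2\sum_l\|x^l(d)-x^l(d')\|^2.\tag{15}$$

*The net.* Let $\mathcal A$ be the $k$-dimensional affine hull of $T\Delta$. For $b\in\mathcal A$, let $d[b]$ maximize
$$\Psi(d)-\tfrac12\|Td-b\|^2\tag{16}$$
over $\Pi$. For $d\in\Pi$, let $b^*(d)$ be the orthogonal projection of $Td-\xi(d)$ onto $\mathcal A$. Its norm is $O(\sqrt n+\Lambda)$. Using a rational orthogonal basis, construct a grid $\mathcal B\subset\mathcal A$ that comes within $\varepsilon\sqrt\theta$ of every point of $\mathcal A$ obeying this norm bound. It can be chosen with
$$|\mathcal B|=O\Big(\Big(\frac{\sqrt n+\Lambda}{\varepsilon\sqrt\theta}\Big)^k\Big)=\operatorname{poly}(n,1/\varepsilon)\,(\lambda+h)^{-k/2}.$$

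Given $d\in\Pi$, choose $b\in\mathcal B$ nearest to $b^*=b^*(d)$. Put $d'=d[b]$ and $w=T(d-d')$. Orthogonality and optimality give, respectively,
$$\langle\xi(d)-Td+b^*,w\rangle=0,\qquad\langle\xi(d')-Td'+b,w\rangle\le0.$$
Subtracting,
$$\langle\xi(d')-\xi(d),w\rangle\le\langle b^*-b,w\rangle-\|w\|^2\le\tfrac14\|b^*-b\|^2\le\tfrac14\varepsilon^2\theta.$$
By (15), $\|x^l(d)-x^l(d')\|\le\varepsilon$ for all $l$. Also $\|d-d'\|\le\varepsilon\sqrt m$. Now (14) gives $|\ell(d)-\ell(d')|=O(\varepsilon\lambda)$.

*Finite precision.* The ellipsoid method evaluates each $v_\nu$, and hence $\Psi$ and $\ell$, to any required number of digits in polynomial time. The function (16) is strongly concave with modulus at least $\lambda^2/4$. A second application of the method therefore finds, in polynomial time, a rational point of $\Pi$ within $\varepsilon\lambda$ of $d[b]$. Since $\ell$ is $O(1)$-Lipschitz on $\Delta$, this adds an error $O(\varepsilon\lambda)$. Let $\mathcal N$ consist of these points, over all cells and all grid points. □

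**Corollary 5.1** *The distance $H$ can be approximated within a factor $1+\varepsilon$ in time (12). The problems UPPER and LOWER can be solved in time $\operatorname{poly}(\mathrm{size})\cdot(\lambda+h)^{-(m-1)/2}$. Under SETH, the exponent cannot be decreased for any of these tasks.*

*Proof* We have $H=\max_\Delta\ell(d)/\|d\|$. On $\Delta$, $0\le\ell\le\lambda$ and $\|d\|\ge1/\sqrt m$. So Theorem 5.1 determines $H$ to within $O(\varepsilon\lambda)$. Since $H\ge\lambda r_*/\sqrt n$, running it with accuracy a small multiple of $\varepsilon/\sqrt n$ gives relative error $\varepsilon$.

With a small constant accuracy, the theorem also determines the maximum and minimum of $\ell(d)/(\lambda\langle d,\overline E\rangle)$ to within $0.1$. By (4), this solves UPPER and LOWER.

The last claim follows from Theorem 4.2(ii). As in the proof of Corollary 4.1, approximating $H$ with a small constant relative error solves UPPER. □

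**Remark 5.1** The eigenvalue $h$ is a lower bound for the growth constant in the estimate of Rocca (2022, Theorem 5.2(i)) for the sensitivity of optimal solutions. Corollary 5.1 shows that it also controls the cost of estimating the sensitivity of optimal values. If either $h$ or $\lambda$ is at least an inverse polynomial in the size, then $H$ has a fully polynomial approximation scheme.

## 6 Concluding remarks

Although the bounds (2) and (3) ignore the market data, they are asymptotically optimal in the worst case among bounds computable in polynomial time, unless P = NP. For a fixed number of objectives and normalized data, the cost of improving them has exponent exactly $(m-1)/2$ in $1/(\lambda+h)$, under SETH.

Two questions remain open. The covariance matrices of Sect. 3 have a very special form. It would be useful to know whether the dependence on $\lambda+h$ can be removed for factor models with a fixed number of factors. Also, Theorem 4.1 determines the worst-case number of alternations only up to a power of $\log(1/\lambda)$, and we do not know whether this loss is necessary.
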